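# Critical Link Capacities for Random Access with Sigmoidal Utilities: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the main theorem of Cheung, Mohsenian-Rad, Wong, and Schober on utility maximization in slotted Aloha. It states that the dual method finds the global optimum whenever every link capacity exceeds an explicit critical value. We show that this statement is false, already for three stations, and give a short elementary proof of a corrected one. For two or more stations, with utilities sigmoidal in the logarithmic rate and rate caps no smaller than the capacities, we obtain closed-form thresholds above which the dual solution is unique and yields the global optimum. Over this class of utilities, no smaller thresholds depending only on the critical prices and rates are valid. They equal the published thresholds if there are two stations, or if the critical prices differ by a factor of at most two.

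**Index Terms**—Slotted Aloha, network utility maximization, sigmoidal utility, concave envelope, duality gap.

## I. INTRODUCTION

In a random access network, a station that transmits more often gains throughput at the expense of all the others. Network utility maximization (NUM) settles this conflict by attaching a price to the rate of each station. Real-time traffic is described by *sigmoidal* utilities, for which even the best prices may give a wrong allocation.

Lee, Chiang, and Calderbank [1] developed the price-based approach to random access for utilities that are concave in the logarithmic rate. In Internet rate control, Lee, Mazumdar, and Shroff [2] studied pricing with sigmoidal utilities, and Hande, Zhang, and Chiang [3] gave conditions under which it remains optimal. The closest work is that of Cheung *et al.* [4], who treated sigmoidal utilities in slotted Aloha. Their main result [4, Theorem 3] asserts that the dual method is optimal if $\mathbf c\succ\mathbf c^c$, where $\mathbf c^c$ is a vector of *critical link capacities*. We know of no other proof of this assertion and of no earlier correction.

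The assertion cannot be proved at its published strength, because it is false (Theorem 2). We prove its conclusion under the condition $\mathbf c\succ\hat{\mathbf c}$ for an explicit $\hat{\mathbf c}\succeq\mathbf c^c$ (Theorem 1). We also show that $\hat{\mathbf c}$ cannot be lowered without information about the utilities beyond their critical prices and rates (Theorem 3). In several cases, including the networks simulated in [4], $\hat{\mathbf c}=\mathbf c^c$, and we recover the published condition unchanged (Corollary 1).

The argument in [4] passes through Danskin's theorem, the subdifferential of the dual function, and two saddle-point results. Ours uses none of these. We replace the lower part of each utility by a tangent line, maximize the resulting smooth function, and use one inequality to show that no station ends up on its tangent line. Concave envelopes of sigmoids are a standard device; see Udell and Boyd [5]. Certifying an optimum by maximizing a Lagrangian goes back at least to Everett [6]. The new ingredient is the inequality in Lemma 1.

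Section II gives the model, and Section III describes the dual method and proves the inequality. Section IV contains the corrected theorem, the counterexample, and the sharpness result. Section V compares the thresholds numerically, and Section VI concludes.

## II. SYSTEM MODEL

We use the model of [4]. There are $N\ge2$ stations. Station $i$ has capacity $c_i>0$ and transmits with probability $p_i$. Its success probability and its logarithmic rate are

$$q_i(\mathbf p)=p_i\prod_{j\ne i}(1-p_j),\qquad y_i(\mathbf p)=\ln\big(c_iq_i(\mathbf p)\big).$$

The symbols $\succ$ and $\succeq$ denote strict and weak inequality in every component.

The rate of station $i$ must lie between $x_i^{\min}>0$ and $x_i^{\max}$. We allow any $x_i^{\max}\in[c_i,\infty]$, which covers both choices, $c_i$ and $\infty$, appearing in [4, Section IV]. Put $m_i=\ln x_i^{\min}$, and let $\bar U_i(\bar x)=U_i(e^{\bar x})$ be the utility as a function of the logarithmic rate.

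As in [4], $\bar U_i$ is non-decreasing and sigmoidal. Precisely, it is continuously differentiable, strictly convex on $[m_i,\bar x_i^{\rm in}]$, and strictly concave on $[\bar x_i^{\rm in},\infty)$, for some $\bar x_i^{\rm in}\ge m_i$. It follows that $\bar U_i$ is strictly increasing and that $\bar U_i'>0$ on $[\bar x_i^{\rm in},\infty)$.

## III. RANDOM ACCESS WITH SIGMOIDAL UTILITIES

### A. NUM Problem and Dual Method

Positive minimum rates force $\mathbf p\in(0,1)^N$, so the NUM problem is

$$\max_{\mathbf p\in(0,1)^N,\ \bar{\mathbf x}}\ \sum_i\bar U_i(\bar x_i)\quad\text{s.t.}\quad \bar x_i\le y_i(\mathbf p),\ \ \bar x_i\in\mathcal X_i\ \text{ for all } i, \tag{1}$$

where $\mathcal X_i=\{\bar x\in\mathbb R: m_i\le\bar x\le\ln x_i^{\max}\}$. Its Lagrangian is

$$L(\mathbf p,\bar{\mathbf x},\boldsymbol\lambda)=\sum_i s_i(\bar x_i,\lambda_i)+\sum_i\lambda_iy_i(\mathbf p),\qquad s_i(\bar x,\lambda)=\bar U_i(\bar x)-\lambda\bar x.$$

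Let $g(\boldsymbol\lambda)$ be the supremum of $L$ over $\mathbf p\in(0,1)^N$ and $\bar x_i\in\mathcal X_i$. A *dual solution* is a minimizer of $g$ over $\boldsymbol\lambda\succeq\mathbf 0$. For every $\boldsymbol\lambda\succeq\mathbf 0$, each feasible point of (1) has value at most $g(\boldsymbol\lambda)$. This is weak duality.

For $\boldsymbol\lambda\succ\mathbf 0$ and $S=\sum_j\lambda_j$, we have

$$\sum_i\lambda_iy_i(\mathbf p)=\sum_i\big[\lambda_i\ln c_i+\lambda_i\ln p_i+(S-\lambda_i)\ln(1-p_i)\big]. \tag{2}$$

This function is strictly concave in $\mathbf p$. As in [1], differentiation shows that its only stationary point, and hence its maximizer, is $\mathbf p^*(\boldsymbol\lambda)=\boldsymbol\lambda/S$.

An *output at* $\boldsymbol\lambda$ is a maximizer of $L(\cdot,\cdot,\boldsymbol\lambda)$, that is, a pair $(\mathbf p^*(\boldsymbol\lambda),\bar{\mathbf x})$ in which each $\bar x_i$ maximizes $s_i(\cdot,\lambda_i)$ on $\mathcal X_i$. Only positive prices need be considered here, since a zero entry of $\boldsymbol\lambda/S$ is infeasible.

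Algorithm 1 of [4] repeatedly computes an output and performs the update

$$\lambda_i\leftarrow\max\big\{0,\ \lambda_i-\alpha(t)\big(y_i(\mathbf p^*(\boldsymbol\lambda))-\bar x_i\big)\big\},\qquad \alpha(t)\propto 1/t, \tag{3}$$

in order to minimize $g$. Convergence of the prices is quoted from the literature in [4], and the capacity theorem concerns the output at a dual solution. Theorem 1 below has the same scope. We return to convergence in Remark 1.

### B. Critical Prices and Concave Envelopes

The *critical price* $\mu_i$ is the least $\lambda\ge0$ such that

$$s_i(m_i,\lambda)=\max_{\bar x\ge\bar x_i^{\rm in}}s_i(\bar x,\lambda). \tag{4}$$

Let $v_i$ be the maximizer in (4) at $\lambda=\mu_i$, and call $z_i=e^{v_i}$ the *critical rate*. In [4], $\mu_i$ and $v_i$ are written $\lambda_i^c$ and $\bar x_i^v(\lambda_i^c)$. We assume, as is done there, that they exist.

The tangent to $\bar U_i$ at $v_i$ has slope $\mu_i$. Indeed, if $m_i=\bar x_i^{\rm in}$, then (4) gives $v_i=m_i$ and $\mu_i=\bar U_i'(m_i)$. Otherwise, $v_i=\bar x_i^{\rm in}$ is impossible, because (4) and strict convexity would give $s_i(\cdot,\mu_i)$ a positive derivative there. So $v_i$ is an interior maximizer, and again $\bar U_i'(v_i)=\mu_i$.

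By (4) and the shape of $\bar U_i$, this tangent lies above $\bar U_i$ on $[m_i,\infty)$ and meets it exactly at $m_i$ and $v_i$. Define

$$V_i(\bar x)=\begin{cases}\bar U_i(v_i)+\mu_i(\bar x-v_i),&\bar x\le v_i,\\ \bar U_i(\bar x),&\bar x\ge v_i.\end{cases}$$

Then $V_i$ is concave and continuously differentiable on $\mathbb R$, with $0<V_i'\le\mu_i$, and $V_i\ge\bar U_i$ on $\mathcal X_i$. We write

$$F(\mathbf p)=\sum_iV_i\big(y_i(\mathbf p)\big).$$

### C. Worst-Case Success Probability

Let $Q_i(\boldsymbol\lambda)=q_i(\boldsymbol\lambda/S)$. We need the least value of $Q_i$ when station $i$ is at its critical price and no other station is above its own. These prices form the box

$$B_i=\{\boldsymbol\lambda:\ \mathbf 0\preceq\boldsymbol\lambda\preceq\boldsymbol\mu,\ \lambda_i=\mu_i\}.$$

At the corner of $B_i$ where only station $i$ and a rival of largest critical price have nonzero prices, $Q_i$ equals

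$$P_i=\Big(\frac{\mu_i}{\mu_i+\max_{j\ne i}\mu_j}\Big)^2.$$

**Lemma 1:** The minimum of $Q_i$ on $B_i$ is $\min\{Q_i(\boldsymbol\mu),P_i\}$.

*Proof:* For $\boldsymbol\lambda\in B_i$, put $\mathbf p=\boldsymbol\lambda/S$, $a=p_i>0$, $b=\max_{j\ne i}p_j$, and $r=1-a-b$. Since $Q_i=\lambda_iS^{-N}\prod_{j\ne i}(S-\lambda_j)$, for $k\ne i$ we have

$$S\,\frac{\partial\ln Q_i}{\partial\lambda_k}=\sum_{j\ne i,k}\frac{p_j}{1-p_j}-2\ \le\ \frac{b+r}{a+r}-2. \tag{5}$$

Suppose that $\boldsymbol\lambda\neq\boldsymbol\mu$ is a minimizer. Then some $\lambda_k$ can be increased, so the derivative in (5) is nonnegative. Thus $b\ge2a+r$, that is, $0<3a\le1-2r$.

The union bound gives $Q_i\ge a(1-b)(1-r)$, and $\boldsymbol\lambda\in B_i$ gives $P_i\le a^2/(a+b)^2=a^2/(1-r)^2$. Hence

$$\frac{Q_i(\boldsymbol\lambda)}{P_i}\ge\Big(1+\frac ra\Big)(1-r)^3\ge\frac{(1+r)(1-r)^3}{1-2r}=1+\frac{r^3(2-r)}{1-2r}\ge1.$$

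Both $Q_i(\boldsymbol\mu)$ and $P_i$ are values of $Q_i$ on $B_i$, so the lemma follows. ∎

## IV. OPTIMALITY AND SUB-OPTIMALITY

The critical capacities of [4, Eq. (31)] and their corrected versions are, respectively,

$$c_i^c=\frac{z_i}{Q_i(\boldsymbol\mu)},\qquad \hat c_i=\max\Big\{c_i^c,\ \frac{z_i}{P_i}\Big\}. \tag{6}$$

The extra term is the published formula applied to the two-station network formed by station $i$ and its highest-priced rival.

### A. Optimal Solution

**Theorem 1:** Under the assumptions of Sections II and III-B, let $\mathbf c\succ\hat{\mathbf c}$. Then the dual solution $\boldsymbol\lambda^*$ exists, is unique, and satisfies $\mathbf 0\prec\boldsymbol\lambda^*\prec\boldsymbol\mu$. The output at $\boldsymbol\lambda^*$ is unique and is a global optimum of (1).

*Proof:* Each term of $F$ is bounded above, and some term tends to $-\infty$ as $\mathbf p$ approaches any boundary point of $(0,1)^N$. So $F$ has a maximizer $\mathbf p$. Put

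$$y_i=y_i(\mathbf p),\qquad \lambda_i^*=V_i'(y_i)\in(0,\mu_i].$$

The equation $\nabla F(\mathbf p)=\mathbf 0$ says that $\mathbf p$ is stationary for (2) with prices $\boldsymbol\lambda^*$. Therefore $\mathbf p=\mathbf p^*(\boldsymbol\lambda^*)$.

If $y_i\le v_i$ for some $i$, then $\boldsymbol\lambda^*\in B_i$. Lemma 1 and $c_i>\hat c_i$ then give $e^{y_i}=c_iQ_i(\boldsymbol\lambda^*)>z_i=e^{v_i}$, a contradiction. Hence $v_i<y_i<\ln c_i$ and $\lambda_i^*<\mu_i$ for every $i$.

By concavity of $V_i$, every $\bar x\in\mathcal X_i$ satisfies

$$s_i(\bar x,\lambda_i^*)\le V_i(\bar x)-\lambda_i^*\bar x\le V_i(y_i)-\lambda_i^*y_i=s_i(y_i,\lambda_i^*). \tag{7}$$

Equality throughout requires $\bar x=y_i$, since $V_i$ is strictly concave near $y_i$. Thus $(\mathbf p,\mathbf y)$ is the only output at $\boldsymbol\lambda^*$. It is feasible and its rate constraints are tight, so for all $\boldsymbol\lambda\succeq\mathbf 0$,

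$$g(\boldsymbol\lambda)\ge L(\mathbf p,\mathbf y,\boldsymbol\lambda)=\sum_i\bar U_i(y_i)=g(\boldsymbol\lambda^*).$$

Hence $\boldsymbol\lambda^*$ is a dual solution, and $(\mathbf p,\mathbf y)$ is optimal by weak duality. Finally, if $g(\boldsymbol\lambda)=g(\boldsymbol\lambda^*)$, then the interior point $y_i$ maximizes $s_i(\cdot,\lambda_i)$, so $\lambda_i=\bar U_i'(y_i)=\lambda_i^*$. ∎

**Corollary 1:** Let $R=\max_i\mu_i/\min_i\mu_i$. If $N=2$, or $R\le2$, or $N\ge(1+R)^2$, then $\hat{\mathbf c}=\mathbf c^c$. In these cases, Theorem 1 holds under the published condition $\mathbf c\succ\mathbf c^c$.

*Proof:* We must show that $Q_i(\boldsymbol\mu)\le P_i$. For $N=2$, the two are equal. If $R\le2$, then $b\le2a$ throughout $B_i$, so (5) shows that $Q_i$ is smallest at $\boldsymbol\mu$. In the last case, scale $\boldsymbol\mu$ into $[1,R]^N$, which changes neither side. Then $(\mu_i+R)^2/\mu_i\le(1+R)^2\le N$, and so $Q_i(\boldsymbol\mu)\le\mu_i/N\le\mu_i^2/(\mu_i+R)^2\le P_i$. ∎

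*Remark 1:* In Theorem 1, the argument for (7) shows that at prices near $\boldsymbol\lambda^*$, the output $\bar x_i$ is the root of $\bar U_i'(\bar x_i)=\lambda_i$ in $(v_i,\infty)$. This root is continuous in $\lambda_i$, so the outputs converge to the optimum whenever the prices converge to $\boldsymbol\lambda^*$.

We do not prove convergence of the unmodified update (3), which is undefined if a price reaches zero. Convergence is guaranteed if each price is instead clipped to $[\bar U_i'(\ln c_i),\mu_i]$. This box contains $\boldsymbol\lambda^*$, and the subgradients $\mathbf y(\mathbf p^*(\boldsymbol\lambda))-\bar{\mathbf x}$ are bounded on it. For a convex function on a compact convex set, the projected subgradient method with bounded subgradients converges to a minimizer if $\sum\alpha(t)=\infty$ and $\sum\alpha(t)^2<\infty$ [7, Section 3.2].

### B. Sub-optimal Solution above the Published Capacities

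The proof in [4] examines the subdifferential of $g$ at the single vector $\boldsymbol\mu$. This excludes $\boldsymbol\lambda^*=\boldsymbol\mu$. It does not exclude $\lambda_i^*=\mu_i$ for one station while the other prices are lower. The next lemma shows what can then happen.

**Lemma 2:** Let $\boldsymbol\lambda\succ\mathbf 0$, $\mathbf p=\mathbf p^*(\boldsymbol\lambda)$, and $\mathbf y=\mathbf y(\mathbf p)$. Suppose that for some $i$,

1) $\lambda_i=\mu_i$ and $\bar x_i^{\rm in}<y_i<v_i<\ln c_i$;
2) $y_j>v_j$ and $\bar U_j'(y_j)=\lambda_j$ for all $j\ne i$.

Then $\boldsymbol\lambda$ is the unique dual solution, and no optimum of (1) uses the probabilities $\mathbf p$. Moreover, no output at any price vector is an optimum of (1).

*Proof:* Let $\mathbf y^-$ and $\mathbf y^+$ be $\mathbf y$ with its $i$th entry replaced by $m_i$ and $v_i$, respectively. By the tangent property for station $i$, and the argument for (7) for the others, both $(\mathbf p,\mathbf y^-)$ and $(\mathbf p,\mathbf y^+)$ are outputs at $\boldsymbol\lambda$.

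Write $y_i=\tau m_i+(1-\tau)v_i$ with $0<\tau<1$. The function $V_i$ is affine on $[m_i,v_i]$ and equals $\bar U_i$ at both ends. So every $\boldsymbol\lambda'\succeq\mathbf 0$ satisfies

$$g(\boldsymbol\lambda')\ge\tau L(\mathbf p,\mathbf y^-,\boldsymbol\lambda')+(1-\tau)L(\mathbf p,\mathbf y^+,\boldsymbol\lambda')=F(\mathbf p),$$

with equality at $\boldsymbol\lambda'=\boldsymbol\lambda$. Equality forces $(\mathbf p,\mathbf y^+)$ to maximize $L(\cdot,\cdot,\boldsymbol\lambda')$. Since each $y_j^+$ is interior to $\mathcal X_j$, this gives $\lambda_j'=\bar U_j'(y_j^+)=\lambda_j$. Thus $\boldsymbol\lambda$ is the unique dual solution.

For $\mathbf p'$ near $\mathbf p$, the best feasible value with probabilities $\mathbf p'$ is $G(\mathbf p')=\sum_j\bar U_j(y_j(\mathbf p'))$. Since $\sum_j\lambda_j\nabla y_j(\mathbf p)=\mathbf 0$,

$$\frac{\partial G}{\partial p_i}(\mathbf p)=\frac{\bar U_i'(y_i)-\mu_i}{p_i}>0,$$

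by strict concavity on $[y_i,v_i]$. So no optimum uses $\mathbf p$.

Finally, suppose that an output at some $\boldsymbol\lambda'$ is optimal. Its rate constraints are tight, because the utilities are strictly increasing and $x_j^{\max}\ge c_j$. Its value therefore equals $g(\boldsymbol\lambda')$, and weak duality makes $\boldsymbol\lambda'$ a dual solution. Then $\boldsymbol\lambda'=\boldsymbol\lambda$ and the output uses $\mathbf p$, a contradiction. ∎

**Theorem 2:** There is a three-station network, with the common utility $U(x)=x^2/(1+x^2)$ and unequal minimum rates, in which $\mathbf c\succ\mathbf c^c$ but no output at any price vector is optimal. Hence [4, Theorem 3] is false as stated.

*Proof:* The utility belongs to the family [4, Eq. (3)] and has $\bar x^{\rm in}=0$. The function

$$w(x)=\bar U'(\ln x)=\frac{2x^2}{(1+x^2)^2}$$

decreases from $1/2$ to $0$ on $[1,\infty)$. With $\delta=4/225$, we have $w(\sqrt2)=25\delta$ and $w(2)=18\delta$. Set

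$$\boldsymbol\mu=(1,25,4)\,\delta,\qquad\boldsymbol\lambda=(1,18,1)\,\delta,$$

and define $z_j>1$ by $w(z_j)=\mu_j$. Then $z_2=\sqrt2$ and $z_1>z_3>2$.

The tangent to $\bar U$ at $\ln z_j$ lies strictly above $\bar U$ at $0$, and it is negative far to the left. It therefore meets $\bar U$ at some $m_j<0$, and we take $x_j^{\min}=e^{m_j}$. Then $\mu_j$ solves (4). It is the only solution, because the right side of (4) minus the left side is strictly decreasing in $\lambda$. So $\mu_j$ and $z_j$ are the critical price and rate of station $j$.

Direct substitution gives

$$\mathbf Q(\boldsymbol\mu)=\frac{(13,\ 1885,\ 58)}{2700},\qquad \mathbf Q(\boldsymbol\lambda)=\frac{(19,\ 3249,\ 19)}{4000}.$$

Choose

$$\mathbf c=\Big(208z_1,\ \frac{8000}{3249},\ \frac{4000}{19}z_1\Big)\ \succ\ \Big(\frac{2700}{13}z_1,\ \frac{540}{377}\sqrt2,\ \frac{1350}{29}z_3\Big)=\mathbf c^c.$$

The rates $c_jQ_j(\boldsymbol\lambda)$ are $(0.988\,z_1,\ 2,\ z_1)$. For station 1, we have $\lambda_1=\mu_1$ and $1<0.988z_1<z_1<c_1$. For station 2, we have $2>z_2$ and $w(2)=\lambda_2$. For station 3, we have $z_1>z_3$ and $w(z_1)=\lambda_3$. Lemma 2 applies with $i=1$. ∎

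### C. Sharpness of the Corrected Capacities

Both thresholds in (6) depend only on $\boldsymbol\mu$ and $\mathbf z$. Among such thresholds, $\hat{\mathbf c}$ is the best possible for the utility class of Section II.

**Theorem 3:** Fix $N\ge2$ and positive vectors $\boldsymbol\mu$, $\mathbf z$, and $\boldsymbol\theta$, with $\theta_i<\hat c_i$ for some $i$. There is a network as in Section II, with critical prices $\boldsymbol\mu$, critical rates $\mathbf z$, and capacities $\mathbf c\succ\boldsymbol\theta$, in which no output at any price vector is optimal.

*Proof:* By Lemma 1 and continuity, there is $\boldsymbol\lambda\in B_i$ with $\theta_iQ_i(\boldsymbol\lambda)<z_i$ and $0<\lambda_j<\mu_j$ for $j\ne i$. Choose capacities with

$$\max\{\theta_i,z_i\}<c_i<\frac{z_i}{Q_i(\boldsymbol\lambda)},\qquad c_j>\max\Big\{\theta_j,\frac{z_j}{Q_j(\boldsymbol\lambda)}\Big\}\quad(j\ne i).$$

Put $v_j=\ln z_j$ and $y_j=\ln(c_jQ_j(\boldsymbol\lambda))$ for all $j$. Then $y_i<v_i<\ln c_i$, and $y_j>v_j$ for $j\ne i$.

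For each $j$, take a smooth, positive, integrable function $f_j$ on $\mathbb R$ that strictly increases up to a point $\bar x_j^{\rm in}<\min\{y_j,v_j\}$ and strictly decreases afterwards. We require $f_j(v_j)=\mu_j$ and, for $j\ne i$, $f_j(y_j)=\lambda_j$. These requirements are compatible because $y_j>v_j$ and $\lambda_j<\mu_j$ for $j\ne i$.

Let $\bar U_j(\bar x)=\int_{-\infty}^{\bar x}f_j$, and choose $m_j<\bar x_j^{\rm in}$ where the tangent at $v_j$ meets $\bar U_j$. As in the proof of Theorem 2, such a point exists, and the critical data are $\boldsymbol\mu$ and $\mathbf z$. Lemma 2 applies. ∎

Thus, for given $\boldsymbol\mu$ and $\mathbf z$, the published condition is valid for all networks with these data if and only if $\hat{\mathbf c}=\mathbf c^c$. Theorem 1 proves it in every such case.

## V. NUMERICAL COMPARISON

The simulations in [4] use two types of stations, with reported critical prices $0.0789$ and $0.0780$. Here $R<1.02$, so Corollary 1 gives $\hat{\mathbf c}=\mathbf c^c$ for every $N\ge2$. This is consistent with the agreement reported there between the dual method and exhaustive search.

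In the network of Theorem 2, $R=25$, and

$$\mathbf c^c\approx(207.7z_1,\ 2.026,\ 46.6z_3),\qquad\hat{\mathbf c}\approx(676z_1,\ 2.026,\ 52.6z_3).$$

The large capacity of station 3 lowers its price. The transmission probability of station 2 then rises from $5/6$ at the critical prices to $9/10$ at the dual solution. The added collisions push station 1 below its critical rate.

## VI. CONCLUSIONS

The capacity condition of [4] is not sufficient in general, because lowering the prices of other stations can reduce a station's success probability. For utilities sigmoidal in the logarithmic rate, one extra two-station term repairs the condition and gives the smallest valid thresholds based on critical prices and rates. The proof needs only a tangent line, a first-order condition, weak duality, and Lemma 1.

## REFERENCES

[1] J.-W. Lee, M. Chiang, and A. R. Calderbank, "Utility-optimal random-access control," *IEEE Trans. Wireless Commun.*, vol. 6, no. 7, pp. 2741–2751, 2007.

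[2] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Non-convexity issues for Internet rate control with multi-class services: Stability and optimality," in *Proc. IEEE INFOCOM*, 2004.

[3] P. Hande, S. Zhang, and M. Chiang, "Distributed rate allocation for inelastic flows," *IEEE/ACM Trans. Netw.*, vol. 15, no. 6, pp. 1240–1253, 2007.

[4] M. H. Cheung, A.-H. Mohsenian-Rad, V. W. S. Wong, and R. Schober, "Random access for elastic and inelastic traffic in WLANs," *IEEE Trans. Wireless Commun.*, vol. 9, no. 6, 2010.

[5] M. Udell and S. Boyd, "Maximizing a sum of sigmoids," manuscript, Stanford University, 2014.

[6] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, no. 3, pp. 399–417, 1963.

[7] D. P. Bertsekas, *Convex Optimization Algorithms*. Athena Scientific, 2015.
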